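# Where the Neural Dynamics Stops: Marginal Stability and Dense Clusters at Strong Self-Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent local learning algorithms for recurrent networks reinforce the fixed point at which the neural dynamics stops. Which fixed point is this, and how quickly is it approached? We answer both questions for a network of $N$ binary neurons with independent Gaussian couplings and random asynchronous updates. We assume that the initial state is independent of the couplings, and that the self-coupling is fixed and larger than an absolute constant, which we do not compute.

With high probability as $N\to\infty$, the dynamics stops at a fixed point with three properties. First, it is marginally stable: the fraction of neurons with stability below a small fixed $x$ is $x^2/4-\Theta(x^3)$. The constant $1/4$ does not depend on the self-coupling, and it is the value at which each flip triggers one further flip on average. Second, the distance to the fixed point after a large fixed number $t$ of sweeps is $\Theta(N/t)$. Third, the fixed point lies in a dense cluster, whose local entropy at small linear distances is, to leading order, the largest possible. These statements concern the state in which the finite network is actually absorbed.

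# 1 Introduction

## 1.1 Motivation

Scardecchia [1] and Badalotti et al. [2] train binary recurrent networks by letting them relax and then reinforcing the resulting state. Their theory describes the fixed points of a random asymmetric network with self-coupling $J_D$. Replica calculations indicate that most fixed points are isolated, while rare ones form dense clusters. Simulations show that the asynchronous dynamics converges once $J_D$ exceeds about $0.8$ [1, 3].

The link between these two findings is missing. A static calculation does not say which fixed point the dynamics selects, whether it belongs to a dense cluster, or what governs the speed of convergence.

We supply this link for every sufficiently large $J_D$. One might expect a strong self-coupling to produce fast convergence to a safely stable state. Instead, the network tunes itself to the boundary of stability. It relaxes as a power law, and it removes weakly stable neurons just enough for a dense cluster to exist around the final state.

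The proof faces two obstacles. The couplings are quenched, so a neuron that flips twice reuses its synapses and the local fields have memory. Moreover, mean-field theory covers only bounded times, while the absorption time diverges with $N$. In a marginal system, a late avalanche could then change the outcome.

## 1.2 Structure of the Paper

- Section 2 reviews earlier work and the Gaussian inequalities we use.
- Section 3 defines the model and states the main theorem.
- Section 4 derives the mean-field limit and controls its memory.
- Section 5 rules out late avalanches, and proves marginal stability and the $1/t$ law.
- Section 6 constructs the dense cluster.

# 2 Background and Related Work

## 2.1 Dense Clusters and Accessibility

The idea that algorithms find rare, dense clusters of solutions is due to Baldassi et al. [4]. For the binary perceptron at low constraint density, Abbe, Li and Sly [5] proved that a multiscale majority algorithm, descended from that of Kim and Roche [6], finds solutions in a wide connected cluster. Their algorithm is designed for the task, whereas our dynamics is prescribed. Section 6 borrows the idea of a majority step that reinforces the weakest constraints.

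## 2.2 Marginal Stability and Aging

In long-range glasses, stability forces a *pseudogap*: the density of local fields vanishes at the threshold of instability [7]. Marginal stability is the principle that the dynamics saturates this bound; see Müller and Wyart [8]. Eastham et al. [9] explained the pseudogap after a quench through the diffusion of the fields.

The closest work concerns the Hébraud–Lequeux equation [10], a model without quenched disorder in which stresses diffuse at a rate proportional to the activity. By formal asymptotics, and under a genericity assumption, Sollich, Olivier and Bresch [11] found that the activity decays as $t^{-2}$. They also found that the frozen profile has a prescribed slope at the threshold, and that its curvature sets the prefactor of the decay. We prove this picture, including the non-vanishing of the curvature, for a microscopic network with quenched couplings.

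Our starting point is dynamical mean-field theory [12]. Its classical rigorous version treats noisy dynamics over bounded times [13].

## 2.3 Gaussian Inequalities

Besides Gaussian concentration, Dudley's bound and the Cameron–Martin formula, we use three results about Gaussian vectors $U,V$.

- **Slepian [14].** If $U,V$ are centered with unit variances and $\mathbb EU_iU_j\le \mathbb EV_iV_j$ for all $i,j$, then $\mathbb P(U_i\ge c_i\ \forall i)\le \mathbb P(V_i\ge c_i\ \forall i)$.
- **Sudakov–Fernique [15].** If $\mathbb EU=\mathbb EV$ and $\mathbb E(U_i-U_j)^2\le \mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max U_i\le \mathbb E\max V_i$.
- **Hargé [16].** If $U$ is centered, $\mathcal C$ is the event that $U$ lies in a convex set, and $F$ is convex, then $\mathbb E[F(U-\mathbb E[U|\mathcal C])\mid\mathcal C]\le \mathbb EF(U)$.

# 3 The Fixed Point Selected by the Dynamics

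## 3.1 Model Definition

Let $J_{ij}\sim\mathcal N(0,1/N)$ be independent for $i\ne j$. We write $J$ for this matrix with zero diagonal, and $\kappa=J_D$ for the self-coupling. In a state $s\in\{\pm1\}^N$, neuron $i$ has field and *stability*
$$h_i(s)=\sum_{j\ne i}J_{ij}s_j,\qquad X_i(s)=\kappa+s_ih_i(s).$$
A flip of $i$ is *legal* if $X_i(s)<0$. A fixed point is a state with no legal flip.

Each neuron has an independent Poisson clock of rate one. When the clock rings, the neuron flips if this is legal. This is the asynchronous rule of [1] with uniformly random updates and time measured in sweeps. The initial state is independent of the couplings and clocks, so by symmetry we take $s(0)=(1,\dots,1)$.

We write $d$ for the Hamming distance divided by $N$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, all other parameters being fixed.

## 3.2 Main Result

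**Theorem 1.** *There is an absolute constant $J_0$ such that, for every fixed $J_D\ge J_0$, the dynamics w.h.p. stops at a fixed point $s^*$. Moreover, there are $c,C>0$, depending only on $J_D$, for which the following hold.*

**(a) Marginal stability.** *For every fixed $0<x\le c$, w.h.p.*
$$\frac{x^2}{4}-Cx^3\le\frac1N\#\{i:X_i(s^*)\le x\}\le\frac{x^2}{4}-cx^3 .$$

**(b) Power-law relaxation.** *For every fixed $t\ge C$, w.h.p.*
$$c/t\le d(s(t),s^*)\le C/t .$$

**(c) Maximal local entropy.** *For every $\varepsilon>0$ and every fixed $0<\delta\le\delta_0(\varepsilon,J_D)$, w.h.p. there are at least*
$$\exp\big((1-\varepsilon)N\delta\log(1/\delta)\big)$$
*fixed points within distance $\delta$ of $s^*$.*

The whole ball in (c) contains at most $\exp(N\delta\log(e/\delta))$ states, so (c) is optimal to leading order.

To interpret (a), let $W_a$ denote, here and below, a Brownian motion with variance $4a$. A sequence of $rN$ flips moves each field approximately like $W$ on $[0,r]$. If the stabilities have density $\gamma x$, the fraction of neurons that these flips bring to the threshold is
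$$\int_0^\infty \gamma x\,\mathbb P\Big(\sup_{[0,r]}W\ge x\Big)dx=2\gamma r .$$
The density $x/2$ in (a) is therefore exactly critical.

For comparison, condition on a prescribed state being a fixed point, as in the annealed count of [1]. Its stabilities are then independent, with positive density at zero, so for small $x$ property (a) has exponentially small probability. Flipping $k\le N/2$ neurons destabilizes each other neuron independently, with probability at least $c\sqrt{k/N}$. Summing $\binom Nk e^{-c\sqrt{kN}}$ shows that w.h.p. there is no other fixed point within a small constant distance.

Throughout the proof, $\kappa$ is sufficiently large. The constants $c,C$ are absolute until Section 5.3.

## 3.3 Short Sequences of Flips

**Lemma 2.** *There is $C_1$ such that w.h.p. $\|J\|\le C_1$ and the following holds for all $r\le1/2$ and $0<\theta\le\kappa$ with $\theta^2\ge4C_1r\log(1/r)$. In every sequence of at most $rN$ legal flips, from any state $s$, all but*
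$$C_1Nr^2\log(1/r)/\theta^2$$
*of the flips are first flips of neurons with $X_i(s)\le\theta$.*

*Proof.* By Gaussian concentration and a union bound, w.h.p. every $k\times k$ submatrix of $J$ has squared norm at most $C\epsilon\log(e/\epsilon)$, where $\epsilon=k/N$. Hence a block of $k$ flips changes at most $Ck\epsilon\log(e/\epsilon)/y^2$ fields by $y$ or more, provided this number is less than $k$.

Each exceptional flip ends an interval during which the field of its neuron changes by at least $\theta$. For a given neuron these intervals are disjoint. Split each into dyadic blocks, with at most two of each length $k=2^j\le rN$. Over one of these blocks the field changes by at least $y_k=\frac{\theta}{20}(k/rN)^{1/4}$.

There are at most $rN/k$ dyadic blocks of length $k$. They account for at most $CrN\sqrt{r\epsilon}\log(e/\epsilon)/\theta^2$ exceptional flips, and the assumption on $\theta$ guarantees the proviso above. Sum over $j$. ∎

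Taking $\theta=1$ shows that, for small $r$,
$$\text{at most } C_1Nr^2\log(1/r)\text{ of any } rN \text{ consecutive flips repeat a neuron.}\tag{1}$$

# 4 Mean-Field Formalism

In this section we reduce the network to one effective neuron. We do not need uniqueness of the mean-field equations, because all our estimates hold uniformly over subsequential limits.

## 4.1 The Effective Neuron

Let $\tau_N(t)$ be the number of flips up to time $t$, divided by $N$. We call this the *flip time*, and put $\bar\tau_N=\min(\tau_N(\infty),1)$. Let $s[\sigma]$ be the state after $\lfloor\sigma N\rfloor$ flips, held constant after absorption. Set $Q_N(\sigma,\sigma')=s[\sigma]\cdot s[\sigma']/N$.

Given a limit $(\tau(\cdot),Q)$, let $h$ be a centered Gaussian process with covariance $Q$. It has unit variance and satisfies $\mathbb E(h_\sigma-h_{\sigma'})^2\le4|\sigma-\sigma'|$, so we take it continuous. The *effective neuron* starts at $+1$, has an independent clock, and follows the update rule with field $h_{\tau(t)}$. We write $X$ for its stability.

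The *record* of a neuron is the list of its rings and flips. Up to the time under consideration, $m$ denotes its number of flips. For an interval $A$ of flip times, $m(A)$ counts its flips at real times in $\tau^{-1}(A)$.

**Proposition 3.** *Every sequence $N\to\infty$ has a subsequence along which the networks can be coupled so that, almost surely, $(\tau_N,Q_N,\bar\tau_N)\to(\tau,Q,\bar\tau)$ locally uniformly and the following hold for every rational $t$.*

*(i) The empirical law of the records up to $t$ and the stabilities at $t$ converges to that of the effective neuron.*

*(ii) Let $\lambda>0$, and let $S_N$ be the set of neurons that flip between flip times $\tau_N(t)$ and $\tau(t)+\lambda$. For $F=1$ or $F=m\,m(A)$, evaluated on the record up to $t$,*
$$\limsup_N\frac1N\sum_{i\in S_N}F_i\le \mathbb E[F;H],\qquad H=\Big\{\min_{0\le a\le\lambda}\big(\kappa+s(t)h_{\tau(t)+a}\big)\le0\Big\}.$$

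Part (ii) places no bound on the real time that these flips take.

*Proof.* The increments of $\tau_N$ are bounded by ring counts, and $Q_N$ is Lipschitz up to $O(1/N)$. This gives tightness. By Skorokhod's theorem we may assume almost sure convergence, also for the countably many laws of large numbers used below. We may likewise assume that Lemma 2 holds eventually.

Conditioning on all records imposes on row $i$ of $J$ one linear inequality for each ring of $i$. The rows therefore remain independent. The probability that $i$ flips at its next ring is a ratio of Gaussian orthant probabilities, with covariance $Q_N(\tau_N(\cdot),\tau_N(\cdot))+O(1/N)$ at its ring times. We can thus generate the dynamics by comparing these ratios with independent uniform variables $U_{ik}$.

The empirical law of the clocks and uniforms converges to their product law. Orthant probabilities are continuous in the covariance when the variances are positive. By induction on the rings, the map from clock and uniforms to the record converges to that of the effective neuron, continuously at almost every point. This proves convergence of the records. Given the records, the stabilities are independent, and their distribution functions are again such ratios. This proves (i).

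For (ii) we use a threshold construction in the spirit of [17]. Treating the trajectory as fixed, let $q_i(t')$ be the probability that a Gaussian row, conditioned on the record of $i$ up to $t$, would make $i$ flip at one of its rings in $(t,t']$. Take independent uniforms $V_i$, independent of the past. Let $i$ make its first flip after $t$ when $q_i(t')$ exceeds $V_i$. This reproduces the correct flip probabilities.

For $i\in S_N$, the variable $V_i$ is at most the conditional probability that the field reaches the threshold anywhere in the flip-time window. After linear interpolation, the Gaussian field processes converge weakly in the uniform norm, by Kolmogorov's criterion. Since $H$ is closed, the upper limit of this probability along convergent records is at most $\mathbb P(H\mid\text{record})$, for almost every limiting record.

Finally, the empirical law of the pairs (record, $V_i$) converges to a product, and $F$ is bounded by the squared number of rings. This gives (ii). ∎

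Fix such a limit. Until the end of Section 5, $\mathbb P$ and $\mathbb E$ refer to its effective neuron. By (i), $Q$ is also the autocorrelation of $s$ at the flip times $\tau(t)$, and
$$\tau'(t)=u(t):=\mathbb P(X(t)<0)\ge e^{-t}\,\mathbb P(h_0<-\kappa).$$
Put $\tau_\infty=\tau(\infty)\ge\mathbb P(h_0<-\kappa)$. Subscripts, as in $X_\sigma$ and $u_\sigma$, will denote flip time. In flip time the clock has intensity $1/u_\sigma$, and flips have density one.

Let $\nu$ be the density of pairs of distinct flips. For $\sigma<\sigma'$,
$$\nu(\sigma,\sigma')=\frac{\mathbb P(X_{\sigma-}<0,\ X_{\sigma'}<0\mid\text{ring at }\sigma)}{u_\sigma u_{\sigma'}} .$$
By dominated convergence, $u$ and $\nu$ are continuous. Also $\nu$ vanishes on the diagonal, since a flip leaves the stability above $2\kappa$. Writing $s$ as a sum of its jumps gives
$$Q(\sigma,\sigma')=1+M(\sigma)+M(\sigma')+4\min(\sigma,\sigma')+\int_0^\sigma\!\!\int_0^{\sigma'}\chi,\tag{2}$$
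where $M(\sigma)=\mathbb Es_\sigma-1$, $|M'|\le2$ and $|\chi|\le4\nu$. The kernel $\chi$ carries the memory of repeated flips.

## 4.2 Controlling the Memory

Set $r_0=\kappa^{-8}$. Call $\tau<\tau_\infty$ *good* if $\tau\le r_0$ and $\nu\le1$ on $[0,\tau]^2$. For good $\tau$ and step functions $\phi$, equation (2) gives
$$\operatorname{Var}\Big(ah_0+\int_0^\tau\phi\,dh\Big)=\big(1+O(\sqrt{r_0})\big)\Big(a^2+4\int_0^\tau\phi^2\Big).\tag{3}$$
Consequently, for Lipschitz $f$ on $[0,\tau]$ there is a variable $\mathcal I(f)$ in the closed span of $(h_\sigma)_{\sigma\le\tau}$ with
$$\mathbb E\,\mathcal I(f)h_\sigma=f(\sigma),\qquad \operatorname{Var}\mathcal I(f)\le C\Big(f(0)^2+\int_0^\tau f'^2\Big).\tag{4}$$

Write $\|f\|=|f(0)|+\operatorname{Lip}f$. A variable $\zeta$ is *admissible* if $\mathbb E\zeta\le1$ and $\zeta=\sup|\mathcal I(f)|$ over a countable family with $\|f\|\le1$. A *target* is either $(-\infty,0)$ or a Borel subset of $[0,1]$.

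We need estimates that remain valid after conditioning on $X_\tau\in I$, however rare this event is. We begin with Brownian motion. For finite $\mathcal A\subset(0,1]$, define
$$G(\mathcal A,I,z)=\int_{I\cap[-1,1]}\mathbb P(y+W_a+za\ge0\ \ \forall a\in\mathcal A)\,dy .$$
Then $G(\mathcal A,I,0)=\mathbb E\varphi(\min_{\mathcal A}W)$, where $\varphi(v)$ is the length of $I\cap[-1,1]\cap[-v,\infty)$.

**Lemma 4.** *Let $R\le1$ and $\mathcal A_R=\mathcal A\cap(0,R]$.*

*(i) If $I$ is a target or $I\subset[-\sqrt R/2,0]$, then under the law weighted by $w=\varphi(\min_{\mathcal A_R}W)$ we have $\mathbb P_w(|W_R|>x\sqrt R)\le Ce^{-cx^2}$.*

*(ii) If $I$ is a target, then*
$$G(\mathcal A_R,I,z)\le Ce^{Cz^2R}\,G(\mathcal A_R,I,0),\qquad G(\mathcal A_R,I,0)\le CR^{-1}G(\mathcal A,I,0).$$

*Proof.* The weight increases with the Brownian increments. Harris's inequality therefore gives the lower tail in (i), and also $\mathbb P_w(W_R\ge\sqrt R)\ge c$.

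For the upper tail we may assume $\mathcal A_R\ne\emptyset$. Let $T$ be the hitting time of $\sqrt R$. On $\{T\le R\}$ put
$$w_T=\varphi\Big(\min\big(\sqrt R,\ \min_{\mathcal A\cap[0,T]}W\big)\Big),\qquad S=\sup_{a\le R}|W_{T+a}-W_T| .$$
The ratio $\varphi(v)/v$ is nonincreasing for $v\ge\sqrt R/2$. Hence $w\le w_T(1+S/\sqrt R)$, and $w\ge w_T/2$ when $S\le\sqrt R/2$. By the strong Markov property, for $x\ge2$,
$$\mathbb E[w;W_R>x\sqrt R]\le Ce^{-cx^2}\,\mathbb E[w_T;T\le R]\le Ce^{-cx^2}\,\mathbb Ew .$$

The first inequality in (ii) follows from (i) and Cameron–Martin. For the second, a path with $W_R\ge\sqrt R$ stays above $\sqrt R/2$ on $[R,1]$ with probability at least $c\sqrt R$. On that event $\varphi(\min_{\mathcal A}W)\ge w\sqrt R/2$. ∎

**Lemma 5.** *Let $\tau$ be good, $\zeta$ admissible, $I$ a target and $A\subset[0,\tau]$ an interval. Then*
$$\mathbb E[e^\zeta;X_\tau\in I]\le e^{C\kappa^2}\,\mathbb P(X_\tau\in I),\tag{5}$$
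$$\mathbb E[e^\zeta\,m\,m(A);X_\tau\in I]\le2e^{-\kappa}|A|\,\mathbb P(X_\tau\in I).\tag{6}$$
*If $\tau=\tau(t)$ with $t\ge1$, and $0<U\le\tau(t)-\tau(t-1)$, then*
$$\mathbb P\big(-2\sqrt U\le X_\tau\le-\sqrt U\big)\ge e^{-C\kappa^2}U.\tag{7}$$

*Proof.* **Step 1: fixing the flips.** Fix $m\ge0$, put $n=m+1$, and take $0=\sigma_0<\sigma_1<\dots<\sigma_n=\tau$. Let $\epsilon_j=(-1)^{j-1}$, let $I_j=(-\infty,0)$ for $j\le m$, and let $I_n=I$. For a Poisson set $\mathcal R$ of further rings, consider the convex event
$$\mathcal C=\big\{\kappa+\epsilon_jh_{\sigma_j}\in I_j,\ \ \kappa+\epsilon_jh_\sigma\ge0\text{ for }\sigma\in\mathcal R\cap(\sigma_{j-1},\sigma_j),\ \ j\le n\big\}.$$
By the Mecke formula, the histories with flips exactly at $\sigma_1,\dots,\sigma_m$ contribute to the left side of (5) with density
$$\pi_m=\Big(\prod_{j\le m}u_{\sigma_j}^{-1}\Big)\,\mathbb E_{\mathcal R}\,\mathbb E[e^\zeta;\mathcal C].$$
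Concentration gives $\mathbb Ee^\zeta\le C$. Applying Hargé's inequality, Jensen's inequality and Cameron–Martin in turn,
$$\mathbb E[e^\zeta;\mathcal C]\le C\,\mathbb P(\mathcal C)\sup_{\|f\|\le1}e^{\mathbb E[\mathcal I(f)|\mathcal C]}\le C\sup_{\|f\|\le1}\mathbb P(h+f\in\mathcal C).$$

**Step 2: fixing the fields at the flips.** Put $g_1=1$ and $\xi_1=h_{\sigma_1}$. For $j\ge2$ put $g_j=\sigma_j-\sigma_{j-1}$ and $\xi_j=(h_{\sigma_j}-h_{\sigma_{j-1}})/\sqrt{g_j}$. Let $g=\min_jg_j$.

By (3), the covariance of $\xi$ has spectrum in $[1/2,5]$. Thus the vector $y_j=\kappa+\epsilon_j(h+f)_{\sigma_j}$ has density at most $g^{-n/2}e^{-|\xi|^2/10}$, and $|y_j|\le C(\kappa+|\xi|)$. On $\{h+f\in\mathcal C\}$ the field moves by at least $\kappa$ between $\sigma_{j-1}$ and $\sigma_j$ for $j\ge2$. Hence, for $m\ge1$,
$$|\xi|^2\ge\kappa^2\sum_{j\ge2}g_j^{-1}\ge\max(\kappa^2/g,\ m^2\kappa^{10}).\tag{8}$$

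By (2), the map $\sigma\mapsto\operatorname{Cov}(h_\sigma,\xi)$ is $C/\sqrt g$-Lipschitz. Given $\xi$, the mean of $h+f$ is therefore $C(1+|\xi|)/\sqrt g$-Lipschitz. The increments of the conditionally centered process $\tilde h$ have the covariance of $W$, plus a kernel bounded by $C/g$.

**Step 3: comparison with Brownian motion.** Let $R=c_0g^2/n$, with $c_0$ a small absolute constant. Keep only the constraints at the offsets $\mathcal A_j=\{a\in(0,R]:\sigma_j-a\in\mathcal R\}$. These sets come from disjoint windows, so they are independent.

Put $Y^j_a=\epsilon_j(\tilde h_{\sigma_j-a}-\tilde h_{\sigma_j})$. The function $a^{-1}\operatorname{Var}Y^j_a$ is $C/g$-Lipschitz and tends to $4$ at zero. For $a\le a'$ we have $\operatorname{Cov}(Y^j_a,Y^j_{a'})=\operatorname{Var}Y^j_a+O(a(a'-a)/g)$. Therefore
$$\operatorname{Corr}(Y^j_a,Y^j_{a'})=\sqrt{a/a'}\,e^{O((a'-a)/g)},\qquad|\operatorname{Corr}(Y^j_a,Y^l_{a'})|\le C\sqrt{aa'}/g\quad(j\ne l).$$

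Compare this family with $W^j_a+\sqrt K\,aZ$, where $Z$ is a standard Gaussian and $Z,W^1,\dots,W^n$ are independent. If $KR\le1$, the corresponding correlations are at least
$$\sqrt{a/a'}\,e^{K(a'-a)/10}\quad\text{and}\quad K\sqrt{aa'}/5 .$$
They dominate those of $Y$ when $K$ is a large multiple of $1/g$. The standard deviations of the two families differ by factors $1+O(a/g)$.

By Slepian's inequality, the retained constraints have conditional probability at most
$$\mathbb E_Z\prod_j\mathbb P(y_j+W_a+za\ge0\ \ \forall a\in\mathcal A_j),\qquad z=C(|Z|+\kappa+|\xi|)/g .$$
The drift $z$ absorbs both the conditional mean and the change in standard deviation.

Now integrate over $y$ on each shell $\ell-1\le|\xi|<\ell$, replacing $|\xi|$ by $\ell$ in $z$. Each factor is nondecreasing in $y_j$, so restricting $y_j$ to $[-1,1]$ loses at most a factor $C(\kappa+\ell)$. The resulting bound does not depend on $f$.

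Let $\bar G(\sigma,I)$ be the average of $G(\mathcal A,I,0)$ when $\mathcal A$ consists of the offsets of all rings before $\sigma$. Apply the first part of Lemma 4(ii), average over the independent $\mathcal A_j$, and apply the second part. Since $nz^2R\le Cc_0(Z^2+\kappa^2+\ell^2)$, for small $c_0$ we obtain
$$\mathbb E_{\mathcal R}\,\mathbb E[e^\zeta;\mathcal C]\le\prod_j\bar G(\sigma_j,I_j)\ \sum_\ell\big(Cn(\kappa+\ell)g^{-5/2}\big)^ne^{\kappa^2-\ell^2/20}.\tag{9}$$
For $m=0$ the sum is at most $e^{C\kappa^2}$. For $m\ge1$ only shells allowed by (8) contribute. On these the prefactor is at most $(C\ell^7)^\ell$, so the sum is at most $e^{-cm^2\kappa^{10}}$.

**Step 4: the reverse comparison.** Take $m=0$ and $f=0$, and condition on $y_1\in[-1,1]$, where its density is at least $e^{-C\kappa^2}$. For a large absolute $K$, the Brownian bridge with covariance $4\min(a,a')-Kaa'$ has smaller correlations than $Y^1$.

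By Slepian's inequality, the probability of no flip is at least that of the same constraints for this bridge with drift $-C\kappa$. Take $R=2/K$, which exceeds $r_0$. On $[0,R]$ the drifted bridge has density at least $\exp(-C\kappa^2-CW_R^2)$ with respect to $W$. Jensen's inequality under the weighted law of Lemma 4(i) gives
$$\mathbb P(X_\sigma\in I)\ge e^{-C\kappa^2}\bar G(\sigma,I)\qquad(\sigma\le\tau),\tag{10}$$
both for targets and for $I=[-2\sqrt U,-\sqrt U]$.

Combining (9) and (10),
$$\pi_0\le e^{C\kappa^2}\mathbb P(X_\tau\in I),\qquad \pi_m\le e^{-m\kappa}\,\mathbb P(X_\tau\in I)\quad(m\ge1).$$
Integrating over the flip times and summing over $m$ proves (5) and (6).

For (7), with probability at least $e^{-1}$ there is no ring at an offset below $U$. Independently, $W$ stays above $2\sqrt U$ on $[U,1]$ with probability at least $c\sqrt U$. Thus $\bar G\ge cU$, and (10) applies. ∎

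**Corollary 6.** *Every $\tau<\tau_\infty$ is good, so $\tau_\infty\le r_0$. Moreover:*

*(i) For $\sigma<\sigma+r\le\tau_\infty$ we have $h_{\sigma+r}-h_\sigma=r\beta+\sqrt v\,Z$. Here $v=4r+O(r^2)$, the standard Gaussian $Z$ is independent of the past at $\sigma$, $\beta$ is determined by that past, and $\mathbb E[\beta^2\mid X_\sigma<0]\le C\kappa^4$.*

*(ii) On $[0,\tau_\infty]$ we have $dh_\sigma=dW_\sigma+\beta_\sigma d\sigma$, with an adapted drift satisfying the same bound.*

*(iii) For $t\le t'\le t+1$ we have $u(t')\ge u(t)/10$. In particular, $r(t):=\tau_\infty-\tau(t)\ge u(t)/10$.*

*Proof.* If $\tau$ is good, (6) with $I=(-\infty,0)$ gives $\nu\le2e^{-\kappa}$ on $[0,\tau]^2$. Also
$$\tau=\mathbb Em\le\mathbb P\Big(\min_{[0,1]}h<-\kappa\Big)+\mathbb E\,m(m-1)\le Ce^{-c\kappa^2}+\tau^2<r_0 .$$
Both conditions thus hold strictly. Zero is good, and by continuity the good times are open and closed in $[0,\tau_\infty)$.

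For (i), take $\beta=\mathcal I(f)$ with $f=(Q(\cdot,\sigma+r)-Q(\cdot,\sigma))/r$ on $[0,\sigma]$. Equation (2) gives $\|f\|\le6$, and (5) gives the moment bound.

Part (ii) is the Hitsuda representation [18]. Take $\beta_\sigma=\mathcal I(f)$ with $f=M'(\sigma)+\int_0^{\cdot}\chi(\sigma,\cdot)$ on $[0,\sigma]$. By (2), the increments of $h-\int\beta$ are orthogonal to the past and have variance rate $4$.

For (iii), condition on $X(t)<0$. By (i), the increment of $s(t)h$ is negative with probability at least $1/2-C\kappa^2\sqrt{r_0}\ge1/3$. Independently, the clock does not ring with probability at least $e^{-1}$. ∎

# 5 Marginal Stability Analysis

In this section we represent each flip as a point sink for the heat equation. The even part of this representation bounds the pseudogap from above, and the odd part shows that the bound is attained.

## 5.1 The Distribution of the Stabilities

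Let $p_r$ be the density of $W_r$, and fix $\tau\le\tau_\infty$. For $\sigma=\tau-r$, write $\mathbb E_r=\mathbb E[\,\cdot\mid X_\sigma<0]$. With $\beta$ from Corollary 6(i), put
$$D=-X_\sigma,\qquad D'=D-rs_\sigma\beta .$$
Since $u(t)\to0$, the final stability is nonnegative, and we set $u_{\tau_\infty}=0$.

**Lemma 7.** *On $[-1,1]$, the variable $X_\tau$ has the continuous density*
$$\rho_\tau(x)=\Gamma(x)-\int_0^\tau\mathbb E_r\,p_r(x+D')\,dr,\qquad\|\Gamma\|_{C^2}\le C.\tag{11}$$
*Furthermore, $\rho_\tau(x)\le C(\sqrt{u_\tau}+x)$ on $[0,1/2]$, and*
$$\rho_\tau(x)\le C\sqrt{u_\tau}+\frac x2-c\kappa^4x^2\qquad(0\le x\le\kappa^{-4}).\tag{12}$$
*In particular, $\mathbb P(X_\tau\le x)\le C(u_\tau+x^2)$ for all $x\ge0$.*

*Proof.* For bounded $\psi$, telescoping over the flips gives
$$\psi(X_\tau)=\psi(\kappa+h_\tau)+\sum_{\text{flips }\sigma<\tau}\big[\psi(\kappa-s_{\sigma-}h_\tau)-\psi(\kappa+s_{\sigma-}h_\tau)\big].$$
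Flips have density one. Given the past at a flip, $\kappa+s_{\sigma-}h_\tau$ is Gaussian with mean $-D'$ and variance $v$. This yields (11), with
$$\Gamma(x)=p_{1/4}(x-\kappa)+\int_0^\tau\mathbb E_r\big[p_{v/4}(2\kappa-x+D')+(p_r-p_{v/4})(x+D')\big]dr .$$
The last term has $C^2$ norm $O(r^{-1/2})$, which is integrable. In the middle term the argument exceeds $\kappa$ unless $r|\beta|\ge\kappa-1$. That event has probability $O(\kappa^2r^2)$, while $\|p_{v/4}\|_{C^2}=O(r^{-3/2})$. Hence $\|\Gamma\|_{C^2}\le C$.

Write $\Delta_xf(y)=f(y+x)+f(y-x)-2f(y)$. Fourier inversion gives
$$-\Delta_xp_r(y)=\frac1\pi\int_{\mathbb R}(1-\cos\xi x)\cos(\xi y)\,e^{-2r\xi^2}d\xi .\tag{13}$$
Thus $|\Delta_xp_r(y)|\le2(p_r(0)-p_r(x))$ for every $y$. Moreover,
$$\int_0^\infty2\big(p_r(0)-p_r(x)\big)dr=\frac x2,\tag{14}$$
and the range $r>r_0$ contributes at least $c\kappa^4x^2$ when $x\le\kappa^{-4}$.

For $|y|\le1/2$ and $0\le x\le1/2$, we conclude that $|\Delta_x\rho_\tau(y)|\le Cx$. For $x\le\kappa^{-4}$ this improves to $x/2-c\kappa^4x^2$.

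Taking $y=-x$ gives $\rho_\tau(0)\le2\rho_\tau(-x)+Cx$. Averaging over $x\le\sqrt{u_\tau}$ gives $\rho_\tau(0)\le C\sqrt{u_\tau}$, which holds by continuity if $u_\tau=0$. Taking $y=0$ now gives the stated bounds. ∎

## 5.2 Ruling Out Late Avalanches

The negative curvature in (12) makes large avalanches subcritical. We must check that the memory does not outweigh it.

**Proposition 8.** *We have $\bar\tau=\tau_\infty$ and $r(t)\le C_\kappa/t$.*

*Proof.* Let $t$ be rational with $u(t)\le2\min_{[0,t]}u$. Put $\tau=\tau(t)$ and $\lambda=\sqrt{u(t)}$. We claim that $\bar\tau<\tau+\lambda$ whenever $\lambda$ is small enough in terms of $\kappa$. Suppose otherwise, and take $S_N$ and $H$ from Proposition 3(ii).

**Step 1: splitting the future field.** Let $\Lambda\ge\lambda$ be the least number such that
$$\limsup_N\frac1N\sum_{i\in S_N}m_i\,m_i(A)\le\Lambda|A|\quad\text{for all intervals }A\subset[0,\tau].$$
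Since $\mathbb E\,m\,m(A)\le(1+\tau)|A|$, we have $\Lambda\le2$.

For $0\le a\le\lambda$, let $f_a=Q(\cdot,\tau+a)-Q(\cdot,\tau)$ on $[0,\tau]$. Only neurons of $S_N$ contribute to $f_a$, so $\|f_a\|\le6\Lambda$. At most a fraction $|a-a'|$ of the neurons contribute to $f_a-f_{a'}$. By Cauchy–Schwarz, its total variation is at most $4\sqrt{\Lambda|a-a'|}$.

Write $h_{\tau+a}-h_\tau=b_a+Y_a$ with $b_a=\mathcal I(f_a)$. The process $Y$ is independent of the past. Both $b$ and $Y$ have increments of variance at most $4|a-a'|$. By (4) we also have
$$\operatorname{Var}(b_a-b_{a'})\le C\Lambda^2\sqrt{|a-a'|/\lambda}.$$
Dudley's bound gives $\mathbb Eb^*\le C\Lambda$ for $b^*=\sup_a|b_a|$. Hence $\zeta=b^*/(C\Lambda)$ is admissible.

Let $Y^*=\sup_a(-s_\tau Y_a)$, which is independent of the past by symmetry. Then
$$H\subset\{X_\tau\le b^*+Y^*\}.$$
Put $W^*=\sup_{[0,\lambda]}W$. Apply Sudakov–Fernique with an extra coordinate equal to a constant $y$. This gives $\mathbb E(Y^*-y)_+\le\mathbb E(W^*-y)_+$ for all $y$, and so
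$$\mathbb E\psi(Y^*)\le\mathbb E\psi(W^*)\quad\text{for all convex nondecreasing }\psi.\tag{15}$$

**Step 2: showing that $\Lambda=\lambda$.** The event $\{b^*+\sup|Y|>1\}$ has probability at most $Ce^{-c/\lambda}$ and is independent of the clock. Up to time $t$ we have $u\ge\lambda^2/2$, and hence $t\le2/\lambda^2$. Bounding flips by rings, this event contributes at most $C\lambda^{-4}e^{-c/\lambda}|A|$ to $\mathbb E[m\,m(A);H]$.

On its complement, split according to $k\le\zeta<k+1$. By (6) and Lemma 7, the contribution is at most
$$Ce^{-\kappa}|A|\sum_{k\ge0}e^{-k}\big(\lambda^2+(k+1)^2\Lambda^2+\mathbb E(Y^*)^2\big)\le Ce^{-\kappa}\Lambda|A| .$$
The total is at most $\Lambda|A|/2$. Proposition 3(ii) and the minimality of $\Lambda$ force $\Lambda=\lambda$.

**Step 3: counting the neurons that can flip.** By (5), for almost every $x\in[0,1/2]$,
$$\mathbb P(b^*\ge z\mid X_\tau=x)\le\min\big(1,e^{C\kappa^2-z/(C\lambda)}\big).$$
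Together with Lemma 7, this gives, for $0\le y\le\kappa^{-4}$,
$$\mathbb P(X_\tau\le y+b^*)\le\frac{y^2}4-c\kappa^4y^3+C\kappa^2\lambda y+O_\kappa(\lambda^2).$$
After decreasing $c$, the right side is convex and nondecreasing on this interval. Continue it linearly and add $(2\kappa^4y-1)_+$. The result is a convex upper bound for all $y\ge0$.

Since $W^*$ has the law of $2\sqrt\lambda\,|Z|$, inequality (15) yields
$$\mathbb P(H)\le\lambda-c\kappa^4\lambda^{3/2}+C\kappa^2\lambda^{3/2}+O_\kappa(\lambda^2)\le\lambda-\lambda^{3/2}.$$
On the other hand, (1) gives $\liminf|S_N|/N\ge\lambda-C\lambda^2\log(1/\lambda)$. This contradicts Proposition 3(ii) and proves the claim.

For arbitrary $t$ with $u(t)$ small, apply the claim at a rational near-minimizer of $u$ on $[0,t]$. This gives $\bar\tau-\tau(t)\le\sqrt{2u(t)}$. Since $u(t)\to0$, we obtain $\bar\tau=\tau_\infty$. We also obtain $-r'(t)=u(t)\ge c_\kappa r(t)^2$ for all $t$, which integrates to $r(t)\le C_\kappa/t$. ∎

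## 5.3 Saturating the Stability Bound

From here on, constants may depend on $\kappa$, but not on the subsequential limit. We take $\tau=\tau_\infty$ and write $\rho=\rho_{\tau_\infty}$. This density vanishes on $[-1,0]$.

**Proposition 9.** *We have $|\rho(x)-x/2|\le Cx^2$ on $[0,1]$. Moreover, $u(t)\le Cr(t)^{4/3}$, and $r(t)\ge c/t$ for $t\ge1$.*

*Proof.* Let $\eta(r)=\sqrt{u_{\tau_\infty-r}/r}$, extended by zero for $r>\tau_\infty$. By Corollary 6(iii), $\eta\le\sqrt{10}$. For $0<x\le1$ define
$$\mathcal D(x)=\int_0^{x^2}\eta\,\frac{dr}r,\qquad\mathcal Q(x)=\int_0^1\min\Big(\frac{\sqrt r}x,\frac x{\sqrt r}\Big)\eta^2\,\frac{dr}r .$$
We will bound the linear quantity $\mathcal D$ by the quadratic quantity $\mathcal Q$. Put also
$$\omega_r=\min(r^{-1/2},x^2r^{-3/2}),\qquad\mathcal E(x)=\frac1x\int_0^{\tau_\infty}\omega_r\,\mathbb E_r\min(1,D'^2/r)\,dr .$$

**Step 1: the even part.** By (13),
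$$|\Delta_xp_r(y)-\Delta_xp_r(0)|\le C\omega_r\min(1,y^2/r).$$
We have $\rho(x)=\Delta_x\rho(0)$ and $\tau_\infty\ge c$. Hence (11) and (14) give
$$|\rho(x)/x-1/2|\le C\mathcal E(x)+Cx.\tag{16}$$

Let $\psi(y)=1-\exp(-\min(y,0)^2/R)$. Apply Itô's formula to $\psi(X)$ between flip times $\tau_\infty-R'$ and $\tau_\infty$, where $R\le R'\le2R\le\tau_\infty$. Each flip resets $\psi(X)$ to zero, and the derivatives of $\psi$ vanish for $y>0$. By Corollary 6(ii),
$$\int_0^R\mathbb E_r\min(1,D^2/R)\,dr\le Cu_{\tau_\infty-R'}+\frac CR\int_0^{2R}u_{\tau_\infty-r}\,dr .$$
Averaging over $R'$ absorbs the first term into the second. Multiply by $\omega_R/x$ and sum over dyadic $R$. The remaining range $r\ge\tau_\infty/4$ costs $Cx$. So does replacing $D$ by $D'$, because $\mathbb E_r(D-D')^2\le Cr^2$. Thus
$$\mathcal E(x)\le C\mathcal Q(x)+Cx.\tag{17}$$

**Step 2: the odd part.** Suppressing $r$ from the notation, define
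$$k_x(y)=\frac{p_r(y-x)-p_r(y+x)}x=\frac2x\,p_r(y)\,e^{-x^2/8r}\sinh\frac{xy}{4r},\qquad k_0(y)=\frac y{2r}p_r(y).$$
Since $\rho(-x)=0$, equation (11) gives
$$\rho(x)/x=2\Gamma'(0)+O(x)+\int_0^{\tau_\infty}\mathbb E_rk_x(D')\,dr.\tag{18}$$
Uniformly in $x\ge0$, we have $k_x(D)\ge0$ and $|k_x(D')-k_x(D)|\le C|\beta|/\sqrt r$. We may therefore apply Fatou's lemma as $x\to0$. With (12), it gives
$$2\Gamma'(0)+\int_0^{\tau_\infty}\mathbb E_rk_0(D')\,dr\le\frac12.\tag{19}$$

The function $k_x-e^{-x^2/8r}k_0$ vanishes at zero together with its derivative. Its supremum, and $r$ times the supremum of its second derivative, are at most $C\omega_r/x$. Therefore
$$|k_x(y)-e^{-x^2/8r}k_0(y)|\le C\frac{\omega_r}x\min(1,y^2/r).$$
Subtract (18) from (19) and use (16). Replacing $D'$ by $D$ costs $C\int(1-e^{-x^2/8r})r^{-1/2}dr\le Cx$. With (17), we obtain
$$\int_0^{\tau_\infty}\big(1-e^{-x^2/8r}\big)\,\mathbb E_rk_0(D)\,dr\le C\mathcal Q(x)+Cx.\tag{20}$$

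To bound the left side from below, use (7) with $U=u(t-1)/10$. Corollary 6(iii) shows that this choice is allowed and that $U\le10r(t)$. Hence, for $t\ge1$,
$$u(t)\,\mathbb E_{r(t)}k_0(D)\ge cU^{3/2}r(t)^{-3/2}\ge c\,\eta(r(t-1))^3 .$$
Since $|dr|=u\,dt$, we have $\mathcal D(x)=\int_{r(t)\le x^2}\eta(r(t))^3dt$. Thus (20) gives
$$\mathcal D(x)\le C\mathcal Q(x)+Cx.\tag{21}$$
The same expression for $\mathcal D$ and Corollary 6(iii) give
$$\eta(r)^3\le C\mathcal D(\sqrt r).\tag{22}$$

**Step 3: self-improvement.** As $\eta$ is bounded, (21) gives $\mathcal D(1)\le C$. Let $0<\gamma\le1/2$ and $V(x)=\min(x^{-\gamma},n)$. Integrating (21) against $V(x)\,dx/x$ on $(0,1]$ gives
$$\frac1\gamma\int\eta\,\big(V(\sqrt r)-1\big)\frac{dr}r\le C\int\eta\,V(\sqrt r)\frac{dr}r+C,$$
with $C$ independent of $\gamma$ and $n$. For small $\gamma$ the integral on the right can be absorbed. Letting $n\to\infty$ gives $\mathcal D(x)\le Cx^\gamma$.

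Whenever this bound holds, (22) implies $\int_0^{y^2}\eta^2\,dr/r\le Cy^{4\gamma/3}$. Hence $\mathcal Q(x)\le Cx^{\min(4\gamma/3,1)}$, provided $\gamma\ne3/4$. By (21), $\mathcal D$ obeys the same bound. Choose the initial exponent so that the iteration avoids $3/4$. After finitely many steps,
$$\mathcal D(x)+\mathcal Q(x)\le Cx .$$

Now (16) and (17) give the estimate on $\rho$, and (22) gives $u\le Cr^{4/3}$. Finally, if $R=r(t)\le\tau_\infty/2$, Hölder's inequality gives
$$t\ge\int_R^{2R}\frac{dr}{u_{\tau_\infty-r}}\ge\frac{R^3}{\big(\int_R^{2R}\sqrt{u_{\tau_\infty-r}}\,dr\big)^2}\ge\frac c{\mathcal D(\sqrt{2R})^2}\ge\frac cR .$$
If $r(t)>\tau_\infty/2$, the bound is immediate. ∎

**Proof of Theorem 1, except (c).** Work along any subsequence from Proposition 3. Since $\bar\tau=\tau_\infty<1$, the network makes finitely many flips for large $N$. Its clocks keep ringing, so its last state $s^*$ is a fixed point.

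The number of flips after a rational time $t$ is $(r(t)+o(1))N$. The same holds for every fixed $t$, since $\tau_N\to\tau$. By (1),
$$d(s(t),s^*)=r(t)+O\big(r(t)^2\log(1/r(t))\big)+o(1).$$
Propositions 8 and 9 now give (b).

Since $\|J\|\le C_1$, the fields in $s(t)$ and $s^*$ differ by $O(r(t))+o(1)$ in mean square. Letting $t\to\infty$ shows that the empirical law of the $X_i(s^*)$ converges to the law of $X_{\tau_\infty}$. Proposition 9 and (12) give (a).

The constants do not depend on the subsequence. After relaxing them slightly, the statements therefore hold w.h.p. ∎

# 6 The Dense Cluster around the Fixed Point

In this section we prove Theorem 1(c). The pseudogap leaves so few weakly stable neurons that one majority step can protect almost all of them. The dynamics then repairs the rest.

Let $\delta$ be small, $L=\log^{1/5}(1/\delta)$ and $t=\lceil L/\delta\rceil$. By Section 5, w.h.p. the state $s=s(t)$ has the following properties.

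- Its distance from $s^*$ is at most $C\delta/L$.
- At most $C\delta^{4/3}N$ neurons are unstable.
- For every $x\ge\sqrt\delta$, at most $Cx^2N$ neurons have $X_i\le x$.

Choose a set $\mathcal S$ of size $\lceil CL^2\delta N\rceil$ that contains all neurons with $X_i\le3L\sqrt\delta$. Let $\mathcal P$ consist of the neurons outside $\mathcal S$ that have never flipped and satisfy $|h_i|\le\kappa/2$. Since $\tau_\infty\le r_0$ and $\|J\|\le C_1$, w.h.p. $|\mathcal P|\ge N/2$.

**Fresh randomness.** We use Gaussian conditioning, as in [19]. Let $\mathcal G$ be generated by the clocks up to $t$, and by the values of each field at its own rings and at time $t$. If neuron $i$ has rung $n_i$ times, its row $J_i$ has been queried in at most $n_i+1$ adaptively chosen directions. Let $\Pi_i$ project onto their span.

With $J''$ an independent copy of $J$, write
$$J_i=J_i'+e_i,\qquad J'_i=(1-\Pi_i)J_i+\Pi_iJ''_i,\qquad e_i=\Pi_i(J_i-J_i'').$$
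Then $J'$ is a copy of $J$ independent of $\mathcal G$. Given the clocks, the variables $N|e_i|^2/2$ are bounded by independent $\chi^2_{n_i+1}$ variables. Hence w.h.p. $N|e_i|^2\le4t$ for all but $\delta^2N$ neurons.

Every query of row $i$ is constant on $\mathcal P\setminus\{i\}$, and so is $e_i$. Outside the exceptional set, flipping at most $\delta N$ neurons of $\mathcal P$ therefore changes $e_i\cdot s$ by at most $C\delta\sqrt t\le L\sqrt\delta$.

**The majority step.** For $j\in\mathcal P$, let
$$\xi_j=-\sqrt{N/|\mathcal S|}\,\sum_{i\in\mathcal S}s_iJ'_{ij}.$$
Given $\mathcal G$, these are independent standard Gaussians. For a large constant $C_2$, the set $\mathcal P'=\{j\in\mathcal P:\xi_j\ge C_2L^2\}$ has w.h.p. at least $Ne^{-CL^4}$ elements.

Condition on $\mathcal G$ and $\xi$, and flip a set $T\subset\mathcal P'$ of size $\lfloor\delta N\rfloor$. The contribution of $J'$ to the change of $h_i$, multiplied by $s_i$, is Gaussian with variance at most $4\delta$. Its mean is zero outside $\mathcal S$, and at least $3L\sqrt\delta$ on $\mathcal S$. The centered contributions are independent, except that on $\mathcal S$ their empirical mean, which is $o(1)$, is subtracted.

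Call a neuron *weak* if its new stability is at most $L\sqrt\delta$. Apart from the unstable and exceptional neurons, a weak neuron needs a centered contribution of size at least:

- $L\sqrt\delta$, if it lies in $\mathcal S$;
- $\kappa/4$, if it lies in $T$;
- $X_i(s)/3$, otherwise.

Sum the Gaussian tails using $\#\{X_i\le x\}\le Cx^2N$, and apply the law of large numbers. For each $T$, with probability $1-o(1)$, at most $C\delta e^{-cL^2}N$ neurons have such a large contribution. The unstable and exceptional neurons satisfy the same bound. By Markov's inequality, w.h.p. at least half of the sets $T$ leave at most $C\delta e^{-cL^2}N$ weak neurons.

**The repair.** Put $r=\delta/\log^2(1/\delta)$ and $\theta=L\sqrt\delta$. For small $\delta$, these sets $T$ leave at most $rN/4$ weak neurons, and Lemma 2 applies. A sequence of $\lfloor rN\rfloor$ legal flips would consist of at most $rN/4$ first flips of weak neurons and at most $rN/4$ other flips, which is impossible.

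Each of these states therefore relaxes to a fixed point within distance $r$. That fixed point lies within distance $\delta(1+C/L)$ of $s^*$. A given fixed point arises from at most $\exp(Nr\log(e/r))$ sets $T$. The number of distinct fixed points is thus at least
$$\frac12\binom{|\mathcal P'|}{\lfloor\delta N\rfloor}e^{-Nr\log(e/r)}\ge\exp\Big(N\delta\big(\log(1/\delta)-CL^4\big)\Big).$$
As $\delta\to0$, we have $L\to\infty$ and $L^4=o(\log(1/\delta))$. Replacing $\delta$ by $(1-\varepsilon/2)\delta$ proves (c). ∎

# 7 Conclusion

## 7.1 Summary and Limitations

For large fixed self-coupling, the random asynchronous dynamics of a Gaussian asymmetric network selects a marginally stable fixed point, approaches it as $1/t$, and ends inside a cluster of asymptotically maximal local entropy. In this regime, the link between accessibility and dense clusters proposed in [1, 2] is therefore a theorem.

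Our constant $J_0$ is not explicit, and the proof does not reach the numerical threshold near $0.8$. The scales $x$, $t$ and $\delta$ are fixed as $N\to\infty$. We have not treated synchronous updates, external inputs or learned couplings.

## 7.2 Future Directions

Theorem 1(b) implies that the absorption time diverges with $N$, however large the fixed self-coupling is. Extrapolating an activity of order $t^{-2}$ down to a single neuron suggests about $\sqrt N$ sweeps. We have not proved this. If it holds, a simulation with a fixed budget of sweeps would see a threshold that drifts with $N$, as reported in [1].

We also expect Theorem 1 to hold throughout the interior of the convergent phase. Its proof suggests that the transition to chaos occurs where the curvature of the pseudogap no longer dominates the drift of the fields.
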